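# Comparison and equivalence of Markov channel models for mean square stabilization over wireless networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless networked controllers are designed on finite-state Markov models of the sensing and actuation channels, and a detailed model is often replaced by a simpler one. We determine when such a replacement is valid for all linear plants, of any dimension and with any number of inputs. We consider ergodic channels under a TCP-like protocol, with the actuation mode observed one step late and an observer gain that depends on the current sensing mode. First, we give an exact criterion for one channel to allow mean square stabilization of every plant that another allows. For equal average loss rates, it reduces to a family of determinant inequalities. Second, we show that this comparison is undecidable. Third, suppose that one of two channels permits a loss burst of any length after any delivery. Then they stabilize the same plants if and only if the Markov renewal chains of their deliveries coincide after lumping. This can be checked in polynomial time, and it is also equivalent to the equality of all optimal quadratic costs. Finally, the comparison of two output-feedback networks separates into a comparison of their actuation channels and a comparison of their sensing channels.

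## I. INTRODUCTION

Packet losses in wireless networked control systems are described at several levels of detail. The simplest model is a Bernoulli process [4], [5]. The Gilbert model adds one step of memory, and finite-state Markov channels follow the fading level itself [6]. For Markov actuation channels whose mode is observed with one step of delay, optimal regulation and stabilizability were settled in [7] and [2]. Impicciatore, Zacchia Lun, Pepe and D'Innocenzo [1] added a Markov sensing channel and a Luenberger-like observer, and derived a separation principle.

This line of work is motivated by the risk that a coarse channel model gives the wrong verdict on stability, as the case studies in [2], [3] illustrate. Its tests concern one plant and one channel at a time. They leave open which features of a channel matter for control, and when one model is an exact or a safe substitute for another.

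In some architectures very little of the channel matters. If the sensor transmits a local state estimate, stability depends on the channel through a single spectral radius [8]. If raw measurements are sent to a Kalman filter, periodic loss patterns matter as well [9], [10]. Outside control, Blackwell [11] compared experiments over all decision problems, and Eckford [12] ordered Markov channels by mutual information. We know of no corresponding characterization for the stabilization of linear plants.

This article gives one for ergodic channels in the setting of [1], with plants of arbitrary size.

1. One channel stabilizes every plant that another stabilizes if and only if no finite-horizon test makes it strictly worse in all directions. For equal loss rates, only the determinants of the test values matter (Theorem 1).
2. No algorithm decides this relation (Theorem 2).
3. If a channel permits arbitrarily long bursts after every delivery, its set of stabilizable plants determines, and is determined by, a finite-state object that we call its reduced delivery chain (Theorem 3). This is the main result. In particular, knowing which plants can be stabilized determines the optimal cost of every plant.
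4. Networks with two lossy channels are compared channel by channel (Theorem 4).

Theorem 1 also shows that, at a fixed loss rate, longer bursts are not always worse. We exhibit a plant that is stabilizable over Gilbert channels with mean burst lengths 2 and 200, but not 4.

Several tools are borrowed. These are shorted matrices [15], the cyclic form of a periodic system [16], sampling at delivery instants (see, e.g., [18]), and the undecidability of probabilistic automata [17]. The reduction of the delivery chain is a probabilistic bisimulation, and the idea of recognizing bisimilar states by tests is due to Larsen and Skou [13]. The difficulty here is that a plant only returns a yes-or-no answer. The two steps that overcome it are Lemmas 3 and 4.

Section II describes the model. Sections III and IV treat comparison and equivalence, and Section V gives the separation principle. Examples and conclusions follow in Sections VI and VII. All theorems are proved in the Appendix.

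### A. Notation and preliminaries

Matrices are real unless stated otherwise. The superscript $*$ denotes conjugate transposition, $\rho$ the spectral radius, and $\mathbf 1$ the vector of ones. A prime marks the quantities of a second channel.

For a tuple $V=(V_l)_{l=1}^N$ of matrices and an $N\times N$ matrix $P$, we write $(PV)_l=\sum_iP_{li}V_i$. Inequalities and congruences of tuples are componentwise, and $\mathbf I=(I,\dots,I)$.

For $Y\succeq0$ and a subspace $E$, the *shorted matrix* $Y/E$ is defined by
$$x^*(Y/E)x=\min_{v\in E}\,(x+v)^*Y(x+v).$$
The minimizer can be chosen linear in $x$. The map $Y\mapsto Y/E$ is monotone and positively homogeneous. If the columns of $B$ are a basis of $E$ and $B^*YB\succ0$, then $Y/E=Y-YB(B^*YB)^{-1}B^*Y$.

## II. NETWORKED CONTROL SYSTEM MODEL

As in [1], the plant and the controller are
$$x_{k+1}=Ax_k+\nu_kBu_k+Gw_k,\qquad y_k=\gamma_k(Lx_k+Hw_k),\qquad z_k=Cx_k+\nu_kDu_k,\tag{1}$$
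$$\hat x_{k+1}=A\hat x_k+\nu_kBu_k-M_{\eta_k}(y_k-\gamma_kL\hat x_k),\qquad u_k=F_{\theta_{k-1}}\hat x_k.\tag{2}$$
The modes $\theta_k$ and $\eta_k$ are independent, irreducible and aperiodic Markov chains with transition matrices $P$ and $Q$. Given the modes, the binary variables $\nu_k$ and $\gamma_k$ are independent, with means $\hat\nu_{\theta_k}$ and $\hat\gamma_{\eta_k}$. The white noise $w_k$ plays no role in the definitions below.

One notion covers both channels.

*Definition 1.* A *link* $\mathcal C=(P_0,P_1)$ is a pair of nonzero nonnegative $N\times N$ matrices whose sum is stochastic, irreducible and aperiodic. From mode $\theta_{k-1}=l$, it produces the outcome $\nu_k=a$ and the next mode $\theta_k=i$ with probability $(P_a)_{li}$.

Let $\pi$ be the stationary row vector of $P_0+P_1$, and set
$$d=P_1\mathbf 1,\qquad \omega_l=\pi_ld_l,\qquad q=\sum_l\omega_l,\qquad p=1-q.$$
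Thus $p\in(0,1)$ is the average loss rate. Irreducibility and $P_1\ne0$ give $\rho(P_0)<1$.

*Definition 2.* The pair $(A,B)$ is *stabilizable over* $\mathcal C$ if there are gains $F=(F_l)$ with $\rho(\mathcal L_F)<1$, where
$$\mathcal L_F(V)_l=A^*(P_0V)_lA+(A+BF_l)^*(P_1V)_l(A+BF_l).$$

The *actuation link* $\mathcal C_a$ has $P_1=P\operatorname{diag}(\hat\nu)$ and $P_0=P-P_1$. Under $u_k=F_{\theta_{k-1}}x_k$ and without noise, $\mathbb E[\|x_k\|^2\mid\theta_{-1}=l]=x_0^*\mathcal L_F^k(\mathbf I)_lx_0$. Hence Definition 2 is the mean square stabilizability with delay of [1, Def. 2].

The *sensing link* $\mathcal C_s$ runs backward in time. Let $\check Q_{nm}=\pi_mQ_{mn}/\pi_n$, where $\pi Q=\pi$, and set $P_1=\operatorname{diag}(\hat\gamma)\check Q$ and $P_0=\check Q-P_1$. Mean square detectability [1, Def. 3] asks for gains $M_n$ such that the operator
$$\mathcal V(Y)_n=\sum_mQ_{mn}\big[\hat\gamma_n(A+M_nL)Y_m(A+M_nL)^*+(1-\hat\gamma_n)AY_mA^*\big]$$
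has spectral radius below one. The substitution $Y_n=\pi_nV_n$ turns $\mathcal V$ into $\mathcal L_F$ for the pair $(A^*,L^*)$, with $F_n=M_n^*$. So $(A,L)$ is mean square detectable exactly when $(A^*,L^*)$ is stabilizable over $\mathcal C_s$.

*Definition 3.* A link $\mathcal C$ *dominates* $\mathcal C'$, written $\mathcal C\sqsupseteq\mathcal C'$, if every pair $(A,B)$, of any size, that is stabilizable over $\mathcal C'$ is stabilizable over $\mathcal C$. Two links are *equivalent* if each dominates the other.

The gains may differ between the two links. Dominance says that a positive verdict obtained on the model $\mathcal C'$ is valid for the channel $\mathcal C$.

We also use the optimal cost
$$J(x_0)=\lim_{T\to\infty}\min\ \mathbb E\sum_{k=0}^{T-1}\|z_k\|^2\in[0,\infty].\tag{3}$$
Here $w=0$, the link is stationary, and $u_k$ may depend on $x_0$ and on all modes and outcomes before time $k$.

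## III. THE COMPARISON OF LINKS

### A. Finite-horizon tests

*Definition 4.* A *test* $g=(E_1,\dots,E_T;X)$ consists of $T\ge0$ subspaces of some $\mathbb R^n$, called slots, and a matrix $X\succ0$. Its values over a link are
$$V^g=\mathcal S_{E_1}\cdots\mathcal S_{E_T}(X,\dots,X),\qquad R^g=\sum_l\pi_lV_l^g,$$
where $\mathcal S_E(V)_l=(P_0V)_l+(P_1V)_l/E$.

Backward induction shows that
$$x^*V_l^gx=\min\ \mathbb E\Big[\big(x+\textstyle\sum_{j=1}^T\nu_jv_j\big)^*X\big(x+\sum_{j=1}^T\nu_jv_j\big)\ \Big|\ \theta_0=l\Big].\tag{4}$$
The minimum is over inputs $v_j\in E_j$ that depend on the history of the link before time $j$ and on independent randomization.

In a *scalar test* we take $n=1$ and $X=1$. Then $R^g$ is the probability that all slots with $E_j=\mathbb R$ are lost.

**Theorem 1.** Let $\mathcal C$ and $\mathcal C'$ be links.

(i) $\mathcal C\sqsupseteq\mathcal C'$ if and only if no test satisfies $R^g\succ R'^g$. If dominance fails, it fails for plants with $\rho(A)$ arbitrarily close to one.

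(ii) If $p=p'$, then $\mathcal C\sqsupseteq\mathcal C'$ if and only if
$$\det R^g\le\det R'^g\quad\text{for every test }g.$$

*Proof.* See Appendix.

The reason for (ii) is that widely separated transmissions act in the same way on both links. They preserve the ratio of the two determinants, and they can spread a disadvantage in volume evenly over all directions.

### B. Undecidability

Theorem 1 involves infinitely many tests, and no terminating procedure can replace them.

**Theorem 2.** No algorithm decides whether $\mathcal C\sqsupseteq\mathcal C'$ for two given actuation links with rational parameters. The same holds for sensing links. In either case, the smallest dimension of a plant that violates dominance has no computable bound in terms of the two links.

*Proof.* See Appendix.

## IV. THE EQUIVALENCE OF LINKS

### A. The delivery chain

A mode $s$ with $d_s>0$ is called a *mark*. A delivery at time $k$ carries the mark $\theta_{k-1}$, which is the mode known when the delivered input was computed. After a delivery with mark $s$, the next delivery occurs $\tau$ steps later and has mark $r$ with probability
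$$\kappa_\tau(s,r)=\big(P_1P_0^{\tau-1}\big)_{sr}\,d_r/d_s.\tag{5}$$
We call $(\kappa_\tau)_{\tau\ge1}$ the *delivery chain* and $\tau$ the *gap*. The matrix $\sum_\tau\kappa_\tau$ is stochastic because $\rho(P_0)<1$, and irreducible because $P_0+P_1$ is. For a sensing link, the marks are the modes at the reception instants, read backward in time.

A partition of the marks is *stable* if, for all $\tau$ and every block $K$, the sum $\kappa_\tau(s,K)=\sum_{r\in K}\kappa_\tau(s,r)$ depends only on the block of $s$. Start from one block and repeatedly split the blocks according to these sums. Every stable partition refines each partition obtained in this way, so the procedure ends at the coarsest stable partition.

*Definition 5.* The *reduced delivery chain* is the family $(\kappa_\tau)$ induced on the blocks of the coarsest stable partition.

*Definition 6.* A link has *unbounded bursts* if
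$$\bar\kappa_T(s):=(P_1P_0^T\mathbf 1)_s/d_s>0\quad\text{for every mark }s\text{ and every }T.$$

For the channels of Section II, this holds if every mode has a positive loss probability. It also holds if all transition probabilities are positive.

### B. The equivalence theorem

**Theorem 3.** Let $\mathcal C$ and $\mathcal C'$ be links, at least one of which has unbounded bursts. The following statements are equivalent.

(a) The same plants are stabilizable over $\mathcal C$ and over $\mathcal C'$.

(b) The optimal costs (3) agree for all $A,B,C,D$ and $x_0$.

(c) The reduced delivery chains coincide up to a relabeling of the blocks.

The implications (c)⇒(b)⇒(a) need no assumption on the bursts. For rational data, (c) can be checked in polynomial time.

*Proof.* See Appendix.

**Corollary 1.**

(i) A link is equivalent to a Bernoulli link if and only if $P_1P_0^{\tau-1}d=qp^{\tau-1}d$ for all $\tau\ge1$.

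(ii) Let $\mathcal C$ have $N$ modes, unbounded bursts and $d_l>0$ for all $l$. Suppose that the $N$ numbers $(P_1d)_l/d_l$ are distinct. Then every equivalent link has at least $N$ modes. If $P_1$ is also invertible, every equivalent link with $N$ modes is a relabeling of $\mathcal C$.

*Proof.* See Appendix.

*Remark 1.* Generic hidden Markov models are known to be identifiable from their output law [14]. Theorem 3 makes no genericity assumption, and its invariant is strictly finer than the law of the losses (Section VI-C). The invariant also records what the modes reveal about the losses at the moments when a packet gets through.

## V. THE SEPARATION PRINCIPLE

For a network $\mathcal N=(\mathcal C_a,\mathcal C_s)$, let $\Sigma(\mathcal N)$ be the set of triples $(A,B,L)$ such that $(A,B)$ is stabilizable over $\mathcal C_a$ and $(A^*,L^*)$ is stabilizable over $\mathcal C_s$. By [1, Thm. 3], these are exactly the plants that a controller of the form (2) can make mean square stable.

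Since $\Sigma(\mathcal N)$ is an intersection, a very poor link might be expected to hide the properties of the other one. This never happens.

**Theorem 4.** For any two networks,
$$\Sigma(\mathcal N)\supseteq\Sigma(\mathcal N')\iff\mathcal C_a\sqsupseteq\mathcal C_a'\ \text{ and }\ \mathcal C_s\sqsupseteq\mathcal C_s'.$$
If both links of $\mathcal N$ have unbounded bursts, then $\Sigma(\mathcal N)=\Sigma(\mathcal N')$ if and only if the actuation links have the same reduced delivery chain and so do the sensing links.

*Proof.* See Appendix.

*Remark 2.* For state feedback, nonlinear or history-dependent laws do not enlarge the set of stabilizable plants (Lemma 1). The statements on sensing links concern the observer in (2), and not the time-varying Kalman filter.

## VI. NUMERICAL EXAMPLES

### A. Gilbert channels with the same loss rate

Fix $p$, and let $0\le\lambda<1$. The mode of the link $\mathcal G_\lambda$ is the last outcome. A packet is lost with probability $p(1-\lambda)$ after a delivery, and with probability $p+q\lambda$ after a loss. The loss rate is $p$ and the mean burst length is $1/(q(1-\lambda))$.

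Let $Z$ and $W$ be the values of a test after a delivery and after a loss, so that $R=pW+qZ$. Adding a first slot $E$ replaces $W-Z$ by $\lambda(W-Z/E)$. By induction, $0\prec Z\preceq R$, and hence $ZR^{-1}Z\preceq Z$. If the columns of $B$ are a basis of $E$, the added slot multiplies $\det R$ by
$$\det\big(I-q(B^*ZB)^{-1}B^*ZR^{-1}ZB\big)\ge p^{\dim E},$$
with equality for $\lambda=0$. Theorem 1(ii) gives $\mathcal G_0\sqsupseteq\mathcal G_\lambda$. For $\lambda>0$ this cannot be obtained by discarding packets, since the loss rates are equal.

Now take $X=I_2$, $E_1=\operatorname{span}(c,1)$ and $E_2=\operatorname{span}(1,0)$. The same formula gives
$$\det R^g=p^2\left(1+\frac{q\lambda(1-\lambda)c^2}{1+p(1-\lambda)c^2}\right).$$
Large $c$ orders these values as $\lambda$ does, while small $c$ orders them as $\lambda(1-\lambda)$ does. Therefore, if $\lambda<\lambda'$ and $\lambda+\lambda'>1$, neither of $\mathcal G_\lambda$ and $\mathcal G_{\lambda'}$ dominates the other.

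### B. A plant helped by longer bursts

Let $p=1/2$, $c=2$, and
$$\Gamma=\begin{bmatrix}0&-1.6\\1.2&-0.25\end{bmatrix},\qquad X'=\begin{bmatrix}1.2&-0.125\\-0.125&1.6\end{bmatrix},\qquad\text{so that}\quad\Gamma^*X'\Gamma=1.92X'.$$
For $\lambda=1/2$ and terminal weight $I$,
$$R=\begin{bmatrix}7/16&-1/8\\-1/8&3/4\end{bmatrix},\qquad\Gamma^*R\Gamma=\begin{bmatrix}1.08&0.015\\0.015&1.066875\end{bmatrix}\succeq1.05I.$$
For $\lambda'=0.99$ and terminal weight $X'$, cancel the second coordinate in the first slot and, if this succeeds, cancel the remainder in the second. With $e=(1,-2)^*$, this policy gives $R'\preceq0.5X'+0.003ee^*\preceq0.51X'$. Hence $\Gamma^*R'\Gamma\preceq0.9792X'$.

Place 400 slots equal to $\{0\}$ in front of the test. For each link, the values in both modes then lie within a factor $1\pm0.02$ of their average. Lemma 2 yields a plant with 804 states and two inputs that is stabilizable over $\mathcal G_{0.99}$ and not over $\mathcal G_{1/2}$. By Section VI-A, it is also stabilizable over $\mathcal G_0$. The mean burst lengths of these three links are 200, 4 and 2.

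### C. One channel in two roles

Let the outcomes be independent fair bits. Let the mode consist of the current outcome and a copy of the previous one, which is correct with probability $3/4$, independently at each step.

As an actuation link, this channel has the same geometric gap law at every mark, so it is equivalent to a Bernoulli link. As a sensing link, it has two marks, at which a gap of one has probabilities $1/4$ and $3/4$. By Corollary 1(i), it is then equivalent to no Bernoulli link, although its losses are independent.

## VII. CONCLUSION

For ergodic Markov links with unbounded bursts, the reduced delivery chain is exactly the information that mean square stabilizability and quadratic cost retain about the channel. Whether a substitute for such a link is exact can be decided in polynomial time. Whether one general link is a safe substitute for another is undecidable. The plants that distinguish two links may be large and may have several inputs. We do not know whether single-input plants suffice, or whether the burst assumption can be removed from Theorem 3.

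## APPENDIX

### A. Instrumental results

For a plant $(A,B)$, set $\mathcal T(V)=A^*\mathcal S_{\operatorname{im}B}(V)A$. On positive semidefinite tuples, $\mathcal T$ is monotone and positively homogeneous. Moreover $\mathcal T(V)\preceq\mathcal L_F(V)$ for every $F$, with equality for some $F$ that depends on $V$. As in (4), $x^*\mathcal T^k(\mathbf I)_lx$ is the least value of $\mathbb E\|x_k\|^2$ over all causal policies, starting from state $x$ and mode $l$.

**Lemma 1.** The following are equivalent:

1. $(A,B)$ is stabilizable over $\mathcal C$.
2. $\mathcal T^k(\mathbf I)\to0$.
3. No nonzero $V\succeq0$ satisfies $\mathcal T(V)\succeq V$.
4. The sequence $V^{(0)}=0$, $V^{(k+1)}=\mathbf I+\mathcal T(V^{(k)})$ is bounded.

*Proof.* (1⇒2) We have $\mathcal T^k(\mathbf I)\preceq\mathcal L_F^k(\mathbf I)$.

(2⇒3) If $V\preceq\mathcal T(V)$ and $V\preceq c\mathbf I$, then $V\preceq c\,\mathcal T^k(\mathbf I)\to0$.

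(3⇒4) The sequence is nondecreasing, so $V^{(k)}\preceq\mathbf I+\mathcal L_F(V^{(k)})$ for every $F$. If it were unbounded, a limit point $V\ne0$ of $V^{(k)}/\|V^{(k)}\|$ would satisfy $V\preceq\mathcal L_F(V)$ for every $F$. This would give $V\preceq\mathcal T(V)$.

(4⇒1) Let $V\succeq\mathbf I$ be the limit. For each $\epsilon>0$, eventually $V^{(k)}\succeq(1-\epsilon)V$. Hence $V\succeq\mathbf I+\mathcal T(V)=\mathbf I+\mathcal L_F(V)$ for a suitable $F$. Thus $\mathcal L_F(V)\preceq\alpha V$ for some $\alpha<1$, and $\rho(\mathcal L_F)<1$. ∎

The next lemma turns a test into a time-invariant plant.

**Lemma 2.** Given subspaces $E_1,\dots,E_T$ of $\mathbb R^n$ and an $n\times n$ matrix $\Gamma$, consider the plant on $(\mathbb R^n)^T$ defined by
$$x^{(1)}_{k+1}=\Gamma x^{(T)}_k+\nu_kv_k^{(1)},\qquad x^{(j)}_{k+1}=x^{(j-1)}_k+\nu_kv_k^{(j)}\quad(2\le j\le T),$$
with inputs $v_k^{(j)}\in E_j$. Its spectral radius is $\rho(\Gamma)^{1/T}$. Let $g=(E_1,\dots,E_T;X)$ for some $X\succ0$.

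- If $\Gamma^*V_l^g\Gamma\prec X$ for all $l$, the plant is stabilizable.
- If $\Gamma^*V_l^g\Gamma\succeq X$ for all $l$, it is not.

*Proof.* The $T$-th power of the state matrix is block diagonal with blocks $\Gamma$, which gives the spectral radius.

The map $\mathcal T$ preserves block diagonal tuples. It sends block $j\ge2$ to block $j-1$ through $\mathcal S_{E_j}$, and block $1$ to block $T$ through $\Gamma^*\mathcal S_{E_1}(\cdot)\Gamma$. A full cycle therefore acts on block $T$ as
$$\mathcal H=\Gamma^*\mathcal S_{E_1}\cdots\mathcal S_{E_T}(\cdot)\Gamma.$$
Write $\mathbf X=(X,\dots,X)$. In the first case, $\mathcal H(\mathbf X)\preceq\alpha\mathbf X$ with $\alpha<1$. Each block of $\mathcal T^k(\mathbf I)$ undergoes at least $k/T-2$ consecutive full cycles and fewer than $2T$ other steps, so it tends to zero. In the second case, block $T$ of $\mathcal T^{jT}(\mathbf I)$ is $\mathcal H^j(\mathbf I)\succeq\mathbf X/\|X\|$. Lemma 1 completes the proof. ∎

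For $Y\succ0$, let $\mathcal B_E(Y)=pY+q\,Y/E$. This is the value $R$ of the one-slot test $(E;Y)$ over every link with loss rate $p$.

**Lemma 3.** Let $Y,Y'\succ0$ with $\det Y>\det Y'$. Then some finite composition $\mathcal B$ of maps $\mathcal B_E$ satisfies $\mathcal B(Y)\succ\mathcal B(Y')$.

*Proof.* For $n=1$ there is nothing to prove, so let $n\ge2$. For $E=\operatorname{span}b$,
$$\mathcal B_E(Y)=Y-q\frac{Ybb^*Y}{b^*Yb},\qquad\mathcal B_E(Y)^{-1}=Y^{-1}+\frac qp\,\frac{bb^*}{b^*Yb},\qquad\det\mathcal B_E(Y)=p\det Y.$$
Let $\mu_1\ge\dots\ge\mu_n>0$ be the eigenvalues of $Y'^{-1}Y$. Applying $\mathcal B_E$ to both matrices preserves the product of the $\mu_j$.

Choose coordinates in which $Y'=I$ and $Y=\operatorname{diag}(\mu_j)$. Take $b=(e_1+e_n)/\sqrt2$ and $\beta=b^*Yb$. The new sum of the eigenvalues is
$$\operatorname{tr}\Big[\big(I+\tfrac qpbb^*\big)\big(Y-\tfrac q\beta Ybb^*Y\big)\Big]=\operatorname{tr}Y-q\,\frac{\|Yb\|^2-\beta^2}{\beta}=\sum_j\mu_j-\frac{q(\mu_1-\mu_n)^2}{2(\mu_1+\mu_n)}.$$
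Repeat this step, choosing $b$ anew each time. The sum is positive and nonincreasing, so $\mu_1-\mu_n\to0$. All the eigenvalues therefore tend to their geometric mean, which is constant and exceeds one. After finitely many steps, $\mu_n>1$. ∎

### B. Proof of Theorem 1

Placing $k$ slots equal to $\{0\}$ in front of a test $g$ replaces $V^g$ by $(P_0+P_1)^kV^g$. Every component of this tuple tends to $R^g$ as $k\to\infty$. We call this operation *delaying* the test.

*Part (i).* Suppose that $R^g\succ R'^g$. Set $Y=(R^g+R'^g)/2\succ0$, and choose $\Gamma$ with $\Gamma^*Y\Gamma=X$. After any sufficiently long delay, $V_l\succ Y\succ V'_{l'}$ for all modes $l$ and $l'$. The plant of Lemma 2 is then stabilizable over $\mathcal C'$ and not over $\mathcal C$. Its spectral radius tends to one as the delay grows.

Conversely, let $(A,B)$ be stabilizable over $\mathcal C'$ and not over $\mathcal C$. By Lemma 1, there is a nonzero $V\succeq0$ with $V\preceq\mathcal T(V)$. Let $\mathbb K=\bigcap_l\ker V_l$, a proper subspace.

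Since $V\preceq A^*((P_0+P_1)V)A$, the preimage of $\mathbb K$ under $A$ is contained in $\mathbb K$. This preimage has dimension at least $\dim\mathbb K$, so it equals $\mathbb K$. Hence $\mathbb K$ is invariant, and $A$ induces an invertible map on the quotient by $\mathbb K$.

Quadratic forms whose kernels contain $\mathbb K$ are forms on the quotient, and this identification commutes with $\mathcal T$ and $\mathcal T'$. By condition 3 of Lemma 1, the quotient plant is still stabilizable over $\mathcal C'$. We may therefore assume that $A$ is invertible and that $\sum_l\pi_lV_l\succ0$.

Scale $V$ so that $V\preceq\mathbf I$. Then
$$\sum_l\pi_l\mathcal T^T(\mathbf I)_l\succeq\sum_l\pi_lV_l\succ0\quad\text{for all }T,\qquad\text{while}\qquad\sum_l\pi'_l\mathcal T'^T(\mathbf I)_l\to0.$$
Let $g$ have slots $E_j=A^{T-j}\operatorname{im}B$ and weight $I$. By (4), the two averaged iterates equal $(A^T)^*R^gA^T$ and $(A^T)^*R'^gA^T$, where $A^T$ is the $T$-th power of $A$. For large $T$, it follows that $R^g\succ R'^g$.

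*Part (ii).* The determinant inequality excludes $R^g\succ R'^g$, so it is sufficient by (i).

For necessity, call a pair $(Y,Y')$ of positive definite matrices *attained* if some test satisfies $R\succ Y$ and $R'\prec Y'$. After delaying that test, we have $V_l\succeq(1+\epsilon)Y$ and $V'_{l'}\preceq(1-\epsilon)Y'$ for all modes and some $\epsilon>0$. Now add a first slot $E$. By monotonicity and $p=p'$, the pair $(\mathcal B_E(Y),\mathcal B_E(Y'))$ is attained as well.

If $\det R^g>\det R'^g$, then for small $\epsilon>0$ the pair $(R^g-\epsilon I,R'^g+\epsilon I)$ is attained and satisfies the hypothesis of Lemma 3. We obtain an attained pair with $Y\succ Y'$. Its test has $R\succ R'$, so dominance fails by (i). ∎

### C. Proof of Theorem 2

Consider a probabilistic automaton on the letters $\mathsf a,\mathsf b$. It is given by two rational stochastic matrices, a rational initial distribution and a set of accepting states. Let $f(w)$ be the probability that it accepts the word $w$. Given the automaton and a rational $c\in(0,1)$, it is undecidable whether $f(w)>c$ for some $w$ [17].

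*Construction.* Draw independent uniform symbols from $\{\mathsf a,\mathsf b,\mathsf r,\mathsf t\}$, which last $4,5,6,7$ slots respectively. Every slot is delivered, except possibly the last slot of a symbol. In that slot the link $\mathcal C$ acts as follows.

- For $\mathsf a$ or $\mathsf b$, the packet is lost and the automaton reads the letter.
- For $\mathsf r$, the packet is lost and the automaton restarts from its initial distribution.
- For $\mathsf t$, the packet is lost exactly when the automaton is in an accepting state. The automaton then restarts.

The mode before a slot consists of the current symbol, the number of its remaining slots and the state of the automaton. Keep only the modes reachable from a restart. The chain is irreducible. It is aperiodic because a mode that begins $\mathsf r$ just after a restart has return times 6 and 13.

The link $\mathcal C'$ has no automaton. It loses the last slot of $\mathsf t$ independently with probability $c$, and otherwise behaves in the same way.

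Both links satisfy $P_1=\operatorname{diag}(d)(P_0+P_1)$, so they are the sensing links of the time-reversed chains. Appending the last outcome to the mode, and keeping the pairs that occur, turns them into actuation links. By (4), this changes no value $R^g$. It remains to prove that $\mathcal C\sqsupseteq\mathcal C'$ if and only if $f(w)\le c$ for all $w$.

*Suppose that $f(w)\le c$ for all $w$.* Run $\mathcal C$ in its two-sided stationary regime. Before the last slot $k$ of a symbol $\mathsf t$, the history reveals the word $w$ read since the last restart. Set $\beta_k=0$ with probability $(c-f(w))/(1-f(w))$, using independent randomization. In all other cases set $\beta_k=1$.

Given the symbols, the variables $\beta_k\nu_k$ at the ends of the symbols $\mathsf t$ are independent and vanish with probability $c$. So the symbols and the outcomes $\beta_k\nu_k$ form a copy of $\mathcal C'$. Any policy $v'_k$ for that copy is reproduced over $\mathcal C$ by sending $\beta_kv'_k$. By (4), $R^g\preceq R'^g$ for all tests, and Theorem 1(i) gives dominance.

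*Suppose that $f(w)>c$ for some $w$.* Take a scalar test whose nonzero slots are spaced by the durations of the symbols in the string $(\mathsf r\,w\,\mathsf t)^m$. Only final slots of symbols can be lost, and two symbols last at least eight slots. Hence all the chosen slots are lost exactly when the first is lost, the following symbols spell this string, and each of its $m$ symbols $\mathsf t$ ends in a loss. Thus
$$R^g=p\,\big(4^{-|w|-2}f(w)\big)^m,\qquad R'^g=p'\,\big(4^{-|w|-2}c\big)^m.$$
For large $m$ we have $R^g>R'^g$, so dominance fails.

Finally, fix the state dimension. We may take $B$ square, and stabilizability means that $\mathcal L_F(V)\prec V$ for some $F$ and $V\succ0$. The existence of a violating plant is then a first-order sentence over the reals, which is decidable by Tarski's theorem. A computable bound on the dimension would therefore decide dominance. ∎

### D. Recovering the marks from determinants

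For a test $g$ and a mark $s$, define
$$Z_s^g=(P_1V^g)_s/d_s,\qquad W^g=p^{-1}\sum_l\pi_l(P_0V^g)_l.$$
These are the values of $g$ after a delivery with mark $s$ and after a loss. Write $(E,g)$ for $g$ with an added first slot $E$, and $g_\tau$ for $g$ without its first $\tau$ slots. Stationarity and the definition of $\mathcal S_E$ give
$$R^g=pW^g+\sum_s\omega_sZ_s^g,\qquad R^{(E,g)}=pW^g+\sum_s\omega_s\,Z_s^g/E.\tag{6}$$
Expanding the recursion for $V^g$ up to the first delivery gives
$$Z_s^g=\sum_{\tau=1}^T\sum_r\kappa_\tau(s,r)\,Z_r^{g_\tau}/E_\tau+\bar\kappa_T(s)X.\tag{7}$$
With unbounded bursts, $Z_s^g\succ0$ by (7), and $W^g\succeq p^{-1}(\pi P_0^{T+1}\mathbf 1)X\succ0$.

The *direct sum* of two tests is formed slot by slot, after appending slots $\{0\}$ to the shorter one. All its values are the direct sums of the corresponding values.

**Lemma 4.** Suppose that $\mathcal C$ has unbounded bursts, that $p=p'$, and that $\det R^g=\det R'^g$ for every test. Then there are marks $s$ of $\mathcal C$ and $s'$ of $\mathcal C'$ such that $Z_s^g=Z'^g_{s'}$ for every test $g$.

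*Proof. Step 1: a determinant identity.* Fix a test on $\mathbb R^n$ and omit it from the notation. Add $n$ uncontrolled coordinates with terminal weight $\Xi^{-1}\succ0$. Then add the first slot $E=\{(v,v):v\in\mathbb R^n\}$. By (6), the new test has the value
$$p\,(\Xi^{-1}\oplus W)+\sum_s\omega_s\,(\Xi^{-1}\oplus Z_s)/E.$$
Write vectors as $(v,v+y)$, a change of coordinates with determinant one. For $Y\succeq0$,
$$\min_v\big[v^*\Xi^{-1}v+(v+y)^*Y(v+y)\big]=y^*\phi_Y(\Xi)y,\qquad\phi_Y(\Xi):=Y(I+\Xi Y)^{-1}.$$
The shorted terms do not depend on $v$, so the $v$-block of the value is $p(\Xi^{-1}+W)$. Taking its Schur complement shows that the determinant of the value is $p^n\Delta(\Xi)/\det\Xi$, where
$$\Delta(\Xi)=\det(I+\Xi W)\,\det\Big[p\,\phi_W(\Xi)+\sum_s\omega_s\phi_{Z_s}(\Xi)\Big].\tag{8}$$
Thus $\Delta=\Delta'$ on positive definite matrices. Let $\mathcal Y$ be the finite set of all the matrices $W,W',Z_s,Z'_{s'}$. Since $\Delta$ and $\Delta'$ are rational, they agree at every complex symmetric $\Xi$ for which all $I+\Xi Y$, $Y\in\mathcal Y$, are invertible.

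*Step 2: every $Z_s\ne W$ equals some $Z'_{s'}$.* Suppose that $Z=Z_s$ differs from $W$ and from every $Z'_{s'}$. Choose a real unit vector $v$ such that $YZ^{-1}v\ne v$ for all $Y\in\mathcal Y\setminus\{Z\}$. This only excludes finitely many proper subspaces. Set
$$U_\epsilon=I-(1-\epsilon)vv^*,\qquad\Xi_\epsilon=-Z^{-1}+\mathrm i\,U_\epsilon.$$
For $\epsilon>0$ we have $I+\Xi_\epsilon Z=\mathrm iU_\epsilon Z$ and $\phi_Z(\Xi_\epsilon)=-\mathrm iU_\epsilon^{-1}$.

For $Y\in\mathcal Y\setminus\{Z\}$, the matrix $I+\Xi_0Y$ is invertible. Indeed, let $x+\Xi_0y=0$ with $y=Yx$. The number $y^*x=x^*Yx$ is real, so $y^*U_0y=0$. Hence $y$ is a multiple of $v$ and $x=Z^{-1}y$. This gives $YZ^{-1}y=y$, so $y=0$ and $x=0$. Consequently $\phi_Y(\Xi_\epsilon)$ stays bounded as $\epsilon\downarrow0$.

It follows that $\Delta'(\Xi_\epsilon)$ stays bounded. This is immediate if $W'\ne Z$. If $W'=Z$, the first determinant in (8) is $O(\epsilon)$. The second is $O(1/\epsilon)$, because its matrix is bounded apart from a rank-one term of size $O(1/\epsilon)$.

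Now consider $\Delta(\Xi_\epsilon)$. Its first factor has a nonzero limit. Each $Y$ in its second factor is positive definite, so $\phi_Y(\Xi_\epsilon)=(Y^{-1}-Z^{-1}+\mathrm iU_\epsilon)^{-1}$. For real symmetric $S$ and $U\succ0$, diagonalizing $U^{-1/2}SU^{-1/2}$ shows that
$$\operatorname{Im}\,(S+\mathrm iU)^{-1}\prec0,\qquad|\det(S-\mathrm iU)|\ge\det U.$$
By the first fact, the bracket in (8) has the form $S-\mathrm iU$ with $U\succeq\omega_sU_\epsilon^{-1}$. By the second, its determinant has modulus at least $\omega_s^n/\epsilon$. So $\Delta(\Xi_\epsilon)$ is unbounded, which is a contradiction.

*Step 3: one pair of marks for all tests.* Suppose that the lemma is false. A finite direct sum then gives a test $h$ with $Z_s^h\ne Z'^h_{s'}$ for all $s$ and $s'$. For any test $g$, apply Step 2 to $h\oplus g$. It forces $Z_s^g=W^g$ for all $s$, and (6) gives
$$Z_s^g=W^g=R^g\quad\text{for all }s\text{ and }g.\tag{9}$$
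We show by induction on the length of $g$ that $Z'^g_{s'}=R^g$ for all $s'$. For $g=h$, this is the required contradiction. For length zero, all values equal $X$.

First note that the two loss sequences have the same law. Indeed, scalar tests show that any finite set of slots is entirely lost with the same probability on both links, and inclusion–exclusion gives the probability of every finite pattern.

Let $g$ have length $T\ge1$. By (9) and the induction hypothesis, on both links an optimal input in slot $j$ minimizes $(x+v)^*R^{g_j}(x+v)$ over $v\in E_j$, where $x$ is the current vector. This rule ignores the modes, so its terminal cost is the same function of the outcomes on both links. Take its expectation, both unconditionally and given a loss in the preceding slot. We obtain $R'^g=R^g$ and $W'^g=W^g=R^g$.

Write $R=R^g$, $\Theta=(I+R)^{-1}$ and $\delta_{s'}=Z'^g_{s'}-R$. By (6), $\sum_{s'}\omega'_{s'}\delta_{s'}=0$. Since $\phi_Y(I)=I-(I+Y)^{-1}$, the second-order resolvent identity gives
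$$p\,\phi_R(I)+\sum_{s'}\omega'_{s'}\phi_{Z'^g_{s'}}(I)=\phi_R(I)-\sum_{s'}\omega'_{s'}\,\Theta\,\delta_{s'}\big(I+Z'^g_{s'}\big)^{-1}\delta_{s'}\Theta.$$
This matrix is positive semidefinite and at most $\phi_R(I)\succ0$. By (9) and $\Delta(I)=\Delta'(I)$, it has the same determinant as $\phi_R(I)$. The two matrices are therefore equal, and every $\delta_{s'}$ vanishes. ∎

### E. Proof of Theorem 3

Consider the disjoint union of the two delivery chains. Call a block *mixed* if it contains marks of both links. We claim that (c) holds if and only if some stable partition of the union has a mixed block.

If (c) holds, merging the matched blocks gives such a partition. Conversely, if such a partition exists, the coarsest stable partition also has a mixed block. Every block reachable from a mixed block is mixed, so all blocks are mixed by irreducibility. No transition joins the two links, so the splitting procedure on the union restricts to the splitting procedure on each link. The mixed blocks therefore match the two reduced chains.

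*(a)⇒(c).* Assume that $\mathcal C$ has unbounded bursts. Theorem 1(i), applied to the scalar test $(\mathbb R;1)$, gives $p=p'$. Theorem 1(ii) then gives $\det R^g=\det R'^g$ for every test.

Put two marks of the union in the same block if their values $Z^g$ agree for all tests. By Lemma 4, this partition has a mixed block. We show that it is stable.

Using direct sums, choose a test $h$ on $\mathbb R^n$ whose values $Z_K^h$ are distinct for distinct blocks $K$. Choose $c\in\mathbb R^n$ such that the numbers $\zeta_K=c^*Z_K^hc$ are distinct. Add to $h$ an uncontrolled first coordinate with terminal weight $t>0$. In front of the result, place $\tau-1$ slots equal to $\mathbb R^{n+1}$, followed by a slot $E$.

In (7), the terms before $\tau$ vanish, and the terms after $\tau$ do not depend on $E$. Subtract the value for $E=\operatorname{span}(1,c)$ from the value for $E=\{0\}$. The upper left entry of the difference is
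$$\sum_K\kappa_\tau(s,K)\,\frac{t^2}{t+\zeta_K}.$$
For every $t>0$, this number depends only on the block of $s$. The functions $1/(t+\zeta_K)$ are linearly independent, so the same is true of each $\kappa_\tau(s,K)$. The partition is stable, and (c) follows.

*(c)⇒(b).* By (7) and induction on the length of $g$, the value $Z_s^g$ depends only on the mixed block $K$ that contains $s$. From $\pi P_1=\pi(I-P_0)$ and $d=(I-P_0)\mathbf 1$, we obtain
$$\sum_{s,\tau}\omega_s\kappa_\tau(s,r)=\omega_r,\qquad\sum_{s,r,\tau}\tau\,\omega_s\kappa_\tau(s,r)=\pi P_1(I-P_0)^{-2}d=1.$$
So the block weights $\omega(K)$ form an invariant measure of the irreducible reduced chain, with a normalization that the reduced chain determines. Hence $\omega(K)=\omega'(K)$. By (6),
$$R^{(E,g)}=R^g-\sum_K\omega(K)\big(Z_K^g-Z_K^g/E\big),$$
and induction gives $R^g=R'^g$ for all tests.

The stacked output $(z_0,\dots,z_{T-1})$ has the form $Ox_0+\sum_j\nu_jO_ju_j$, with deterministic matrices $O$ and $O_j$. By (4), its least expected squared norm is $x_0^*O^*R^gOx_0$, where $g$ has slots $\operatorname{im}O_j$ and weight $I$. The finite-horizon costs agree, and so do their limits.

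*(b)⇒(a).* For $C=I$ and $D=0$, the cost over $T$ steps is $\sum_l\pi_lx_0^*V_l^{(T)}x_0$, with $V^{(T)}$ as in Lemma 1. By that lemma, $J$ is finite everywhere exactly when the plant is stabilizable.

*Complexity.* On the union, each difference $\kappa_\tau(s,K)-\kappa_\tau(r,K)$ has the form $a^*(P_0\oplus P_0')^{\tau-1}b$. By the Cayley–Hamilton theorem, it vanishes for all $\tau$ if it vanishes for $\tau\le N+N'$. The splitting procedure has at most $N+N'$ rounds, and each round compares polynomially many rational numbers of polynomial length. ∎

### F. Proof of Corollary 1

(i) A Bernoulli link has unbounded bursts, one mark and a geometric gap law. Equivalent links have the same loss rate. By Theorem 3, equivalence holds exactly when every mark has the gap law $qp^{\tau-1}$. By (5), this is the stated identity.

(ii) The number $(P_1d)_l/d_l$ is the probability of a gap of one after mark $l$. These numbers are distinct, so the reduced chain has $N$ blocks. By Theorem 3, an equivalent link has at least $N$ marks.

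If it has exactly $N$ modes, then $\kappa'_\tau=\kappa_\tau$ after relabeling. With $\Lambda=\operatorname{diag}(d)$, we have $\kappa_1=\Lambda^{-1}P_1\Lambda$ and $\kappa_1^{-1}\kappa_2=\Lambda^{-1}P_0\Lambda$. Hence $P'_a=S^{-1}P_aS$ for $a=0,1$, where $S=\Lambda\Lambda'^{-1}$ is diagonal. Since $P'_0+P'_1$ is stochastic, $P_0+P_1$ fixes the vector $S\mathbf 1$. By irreducibility, $S$ is a multiple of the identity. ∎

### G. Proof of Theorem 4

Dominance of both links gives the inclusion by the definition of $\Sigma$.

Suppose that $\mathcal C_a$ does not dominate $\mathcal C'_a$, and let $P'_0$ be the loss matrix of $\mathcal C'_s$. Since $\rho(P'_0)<1$, Theorem 1(i) provides a pair $(A,B)$ that is stabilizable over $\mathcal C'_a$, is not stabilizable over $\mathcal C_a$, and satisfies $\rho(A)^2\rho(P'_0)<1$.

Take $L=I$. For the pair $(A^*,I)$ over $\mathcal C'_s$, the gains $F_l=-A^*$ give $\mathcal L_F(V)=A(P'_0V)A^*$. This operator has spectral radius $\rho(A)^2\rho(P'_0)<1$. So $(A,B,I)$ belongs to $\Sigma(\mathcal N')$ and not to $\Sigma(\mathcal N)$.

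If $\mathcal C_s$ does not dominate $\mathcal C'_s$, apply the same argument to $(A^*,L^*)$ and take $B=I$. This proves the first statement. The second follows by applying it in both directions and using Theorem 3. ∎
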